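# Lossless Quantized Frank-Wolfe: Exact Steps, Near-Linear Communication, and Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a projection-free method lose anything when its gradients are compressed? We show that on integral polytopes it need not. Suppose that the gradient is a sum of $W$-bit vectors held by different workers, and that the constraint set is an arbitrary $0/1$ polytope in $\mathbb R^d$, available only through its linear minimization oracle. We give a randomized protocol that finds exactly the vertex chosen by unquantized Frank-Wolfe. Each worker communicates $\tilde O(d)$ bits, with only polylogarithmic dependence on $W$, and the computation takes polynomial time. The communication is optimal up to logarithmic factors. The same proof shows that every $0/1$ linear optimization problem solvable in polynomial time can be solved in randomized polynomial time from $\tilde O(d)$ linear threshold tests on its costs. The main tool is a position of a convex body in which the noise of a random sketch barely affects the covariance of the tilted uniform measure.

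## 1 Introduction

A Frank-Wolfe (FW) method uses its gradient estimate $c$ for one purpose: to select a vertex
$$v\in\arg\min_{x\in P}\langle c,x\rangle \tag{1}$$
by calling a linear minimization oracle (LMO). When the data are spread over $M$ workers, $c$ is a sum of $M$ local vectors, and assembling it is expensive. Zhang et al. (2019) proposed Quantized Frank-Wolfe (QFW), which rounds these vectors at random and controls the resulting error by variance reduction. The rounding changes the selected vertices, and its variance enters the convergence bounds.

It is not clear that this loss is necessary. A vertex of a $0/1$ polytope has only $d$ bits. On the other hand, which vertex is optimal can depend on the last digit of any coordinate of $c$.

The closest earlier results concern linear decision trees, which access $c$ through the signs of linear forms. Building on Kane et al. (2019), Cohen-Addad et al. (2025) solve (1) on every $0/1$ polytope with $\tilde O(d^2)$ comparisons. The point location algorithm of Hopkins et al. (2020), applied to differences of vertices, also gives $\tilde O(d^2)$ tests. These methods allow arbitrary real costs, but they work with the list of vertices and take exponential time in general. Cohen-Addad et al. obtain polynomial time for special families, for instance with $O(d^4)$ comparisons for matroid intersection. Their queries are more restricted than ours. For a general polytope given by an LMO, the natural efficient method reads all $dW$ bits of $c$.

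**Our contributions:** We obtain exactness, near-linear communication and polynomial time simultaneously. Table 1 compares the guarantees. We show that (i) a linear function can be learned on any convex body, in polynomial time, at a cost proportional to the decrease of a volume-like potential; (ii) Problem (1) on any integral polytope in $[-U,U]^d$ can be solved with $\tilde O(d\log 2U)$ threshold queries and polynomially many LMO calls, with no assumption on its facets; (iii) stochastic and finite-sum FW methods can be run with this many bits per worker and iteration without changing any iterate.

**Table 1:** Cost of one FW direction on a $0/1$ polytope.

| Method | Bits per worker, or queries | Exact | Polynomial time with an LMO |
|---|---|---|---|
| QFW (Zhang et al., 2019) | $\tilde O(d)$ | no | yes |
| No compression | $dW$ | yes | yes |
| Decision trees cited above | $\tilde O(d^2)$ | yes | no |
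| This paper | $\tilde O(d)$ | yes | yes |

## 2 Gradient Quantization Scheme

A *query* to an unknown vector $a$ returns the sign of $\langle u,a\rangle-y$, for $u,y$ of our choice. To *measure* $\langle u,a\rangle$ means to approximate it by binary search.

Let $s=10d(W+\lceil\log_2(2U+1)\rceil)$. Set $\sigma=c_0/\log s$ for a small absolute constant $c_0$, and $R=s^{C_0}$ for a large absolute constant $C_0$. For origin-symmetric convex sets, $X\prec Y$ means $X\subseteq s^{O(1)}Y$, with an exponent independent of $C_0$. We use the same notation for numbers. The constant $C_0$ is chosen last, so $R^{1/2}$ exceeds all these factors.

Let $Q\subset\mathbb R^n$ be a convex body, with $n\le d$. Define
$$w_Q(a)=\max_{x,x'\in Q}\langle a,x-x'\rangle,\qquad \Lambda_Q(\theta)=\log\int_Qe^{\langle\theta,x\rangle}dx,\qquad \Sigma(\theta)=\nabla^2\Lambda_Q(\theta).$$
Thus $\Sigma(\theta)$ is the covariance of the *tilted measure*, whose density on $Q$ is proportional to $e^{\langle\theta,x\rangle}$. With $Z$ a standard Gaussian vector, our potential is
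$$G(Q)=\min_{\Gamma\text{ invertible}}\Big\{\mathbb E\,\Lambda_Q(\Gamma Z)-\sigma^2\log|\det\Gamma|\Big\}. \tag{2}$$
In dimension zero we set $G=0$. Write $\Delta(Q,Q')=G(Q)-G(Q')$. The first lemma says that $G$ behaves like the logarithm of volume.

**Lemma 1.**

(a) $G$ is monotone and translation invariant, and $G(TQ)=G(Q)+(1+\sigma^2)\log|\det T|$. Also $G([-U,U]^n)\le O(n\log 2U)$.

(b) Let $\pi$ delete the last coordinate, and let $\ell$ be the length of the longest chord of $Q$ in that direction. Then $|G(Q)-G(\pi Q)-(1+\sigma^2)\log\ell|=O(\log s)$.

(c) If $Q'\subseteq Q\subseteq\lambda Q'$, a linear surjection with an $r$-dimensional kernel changes $\Delta(Q,Q')$ by $O(r\log(\lambda s))$.

(d) Let $Q'\subseteq Q$ be origin-symmetric. Every subspace $Y$ with $200s(Q'\cap Y)\subseteq Q$ has $\dim Y\le\Delta(Q,Q')$. Some such subspace satisfies $Q\prec Q'+(Q\cap Y)$.

Call $Q$ *balanced* if $\Gamma=I$ attains the minimum in (2). A linear change of coordinates makes any body balanced.

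**Lemma 2.** A balanced body satisfies $2\sigma|a|\le w_Q(a)\le22n|a|$ for all $a$, and
$$\Pr\big[\Sigma(Z)\succeq\sigma^2I/2\big]\ge0.99.$$

Algorithm 1 uses a short sketch of $a$ to simulate the noisy tilt $Z-\beta a$. The tilted measure has small variance along $a$, so $a$ lies near the span of the directions of small variance. Lemma 2 ensures that the noise alone creates no such directions. Their number is then controlled by the decrease of $G$, and only these directions need to be measured.

> **Algorithm 1: Tilt Encoding Scheme**
>
> **Input:** a body $Q$ and queries to $a$, where $w_Q(a)\le1$. Measurements have tolerance $R^{-10}$.
>
> Make $Q$ balanced. Set $\hat a=0$ and $\rho=1/\sigma$.
>
> **While** $\rho>R^{-3}/(25n)$: for $m=1,2,4,\dots$, run $O(\log s)$ trials, stopping at the first accepted vector $a'$. Then set $\hat a=a'$ and halve $\rho$.
>
> If $m\ge n$, a trial measures every coordinate of $a$ and accepts the result. Otherwise it has four steps.
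>
> 1. Draw $\beta$ uniformly from $[\sqrt m/\rho,\,2\sqrt m/\rho]$. Draw $m'=Cm$ standard Gaussian vectors $g_i$, for a large constant $C$, and measure $y_i=\langle g_i,a-\hat a\rangle$.
> 2. Put $\alpha=\beta|y|/m'$, and reject if $\alpha>1/2$. With a fresh Gaussian $Z'$, set
> $$\theta=-\beta\hat a-\frac{\beta}{m'}\sum_iy_ig_i+\sqrt{1-\alpha^2}\,Z'.$$
> 3. Estimate $\Sigma(\theta)$ within a factor of 2 by sampling. Measure the projection $a'$ of $a$ onto the $m$ lowest eigenvectors of the estimate.
> 4. Estimate $|a-a'|$ from $O(\log s)$ Gaussian measurements. Accept if the estimate is at most $\rho/4$.
>
> **Output:** $\hat a$, in the original coordinates.

**Lemma 3.** Let $Q'=\{x\in Q:\langle a,x\rangle\le\min_Q\langle a,\cdot\rangle+R^{-4}\}$. With probability at least $1-s^{-3}$, Algorithm 1 makes
$$O\big((1+\Delta(Q,Q'))\log^5s\big)$$
queries and returns $\hat a$ with $w_Q(a-\hat a)\le R^{-3}$. It runs in time $\mathrm{poly}(s)$, given a membership oracle for $Q$ and an ellipsoid that approximates $Q$ within a factor $\mathrm{poly}(s)$.

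**Remark 1.** The function $\Lambda_Q$ underlies the entropic barrier of Bubeck and Eldan (2015), and (2) is a smoothed relative of the $\ell$-position (Pisier, 1989). The idea of measuring only a small subspace and charging its dimension to progress appears in Hopkins et al. (2020).

## 3 Exact Linear Minimization

**Assumption 1.** The polytope $P$ has vertices in $\mathbb Z^d\cap[-U,U]^d$ and is given by an LMO that returns vertices. The vector $c\in\mathbb Z^d$ has entries of absolute value below $2^W$.

We make two reductions. First, replace $c$ by $(2U+1)^dc+((2U+1)^{d-1},\dots,1)$. The lexicographically first optimal vertex is now the unique minimizer. Second, delete coordinates that are determined by the others on $P$, so that $P$ is full-dimensional. A query to the resulting objective is still a query to the original one.

Define the gap, the caps and their scaled difference bodies by
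$$\gamma(x)=\langle c,x\rangle-\min_P\langle c,\cdot\rangle,\qquad K(t)=\{x\in P:\gamma(x)\le t\},\qquad D(t)=\frac{K(t)-K(t)}{t}.$$
Vertex gaps are integers in $[0,2^s]$. Convexity gives
$$D(T)\subseteq D(t)\subseteq(T/t)D(T)\qquad(t\le T). \tag{3}$$
For every integer $j$, put $t_j=2^sR^{2-j}$, $K_j=K(t_j)$ and $D_j=D(t_j)$. Let $J\le s$ be the first index with $t_J\le1/4$.

Applying Algorithm 1 to successive caps would cost too much. Near a face of large codimension, the caps keep shrinking in all transverse directions, although nothing more has to be learned about them. Algorithm 2 removes these directions by a projection. It recomputes the projection at every stage, so it never has to certify that a face contains the optimum.

The algorithm keeps *records* $(u,y)$, each asserting that $|\langle c,u\rangle-y|\le1$. Let $B=\sum uu^\top$, and let $\mathcal E$ be the image of the unit ball under $B^{1/2}$. Let $\hat c$ be the least-squares fit to the records. All three are updated whenever records are added.

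> **Algorithm 2: Lossless Linear Minimization**
>
> Record $(u_i,0)$ for $d$ vectors chosen so that $RD_0\subseteq\mathcal E\prec RD_0$. Here $D_0=(P-P)/t_0$ is known.
>
> **For** $j=0,\dots,J-1$:
>
> 1. Let $\hat K$ be the cap of $\hat c$ at height $t_j$. From it and the cap at height $t_{j-5}$, compute centered ellipsoids with $\mathcal A\subseteq D_j\prec\mathcal A$ and $D_{j-5}\subseteq\mathcal A'\prec D_{j-5}$.
> 2. In coordinates where $\mathcal E$ is the unit ball, measure and record $c$ on every semi-axis of $R^5\mathcal A'$ of length at least 2.
> 3. If $R^3\mathcal A\subseteq\mathcal E$, go to the next stage. Otherwise call the stage *active* and continue.
> 4. Use coordinates where $\mathcal A$ is the unit ball. Let $N$ be spanned by the semi-axes of $\mathcal A'$ of length at least $\varepsilon=s^{-C_1}$. Let $\pi$ be the orthogonal projection with kernel $N\cap\ker\hat c$, and let $L$ be its image. If $L\ne\{0\}$, run Algorithm 1 on $Q=\pi\hat K$ and $a=c|_L/(3t_j)$. Record $(u,3t_j\langle\hat a,u\rangle)$ for $u=R^{5/2}e$, where $e$ ranges over an orthonormal basis of $L$.
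> 5. Find $x_0,\dots,x_d\in\hat K$ with $\hat K-\hat K\prec\mathrm{conv}\{\pm(x_i-x_0)\}$. Write each as a convex combination of at most $d+1$ vertices of $P$. Let $S$ consist of those vertices used that lie in $\hat K$. If $S=\emptyset$, go to the next stage.
> 6. Fix $v_1\in S$ and draw independent $\xi_v$ uniformly from $[-1,1]$. By binary search over $i\ge0$, find the least $\omega=2^it_{J+5}$ with $\omega\ge100s\,|\langle c,\sum_{v\in S}\xi_v(v-v_1)\rangle|$. Record $((v-v_1)/\omega,\,0)$ for all $v\in S$.
>
> **Output:** the vertex returned by the LMO on $\hat c$.

Here $C_1$ is a large constant, fixed before $C_0$.

**Theorem 1 (Exact vertex).** Under Assumption 1, with probability at least $0.9$, Algorithm 2 returns the lexicographically first solution of (1) after
$$O\big(d\log(Us)\log^6s\big)$$
queries. Its running time and its number of LMO calls are $\mathrm{poly}(s)$.

For $0/1$ polytopes, Theorem 1 gives $O(d\log^7(2dW))$ queries. It applies, for example, to matchings, matroid intersection and stable sets in perfect graphs. It also applies when the facets have exponentially large coefficients.

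## 4 Stochastic and Finite-Sum Optimization

**Assumption 2.** Worker $m\in[M]$ holds $g_m\in\mathbb Z^d$, with entries of absolute value below $2^W$. The workers and the master share random bits and the same deterministic LMO for a polytope as in Assumption 1.

**Theorem 2 (Lossless aggregation).** Under Assumption 2, all parties can find the lexicographically first solution of (1) for $c=\sum_mg_m$ with probability at least $1-\delta$. Each worker sends and receives
$$d\log(2U)\log(2/\delta)\,\mathrm{polylog}(sM)$$
bits. The running time is $\mathrm{poly}(s,M,\log(1/\delta))$.

Without quantization, both the momentum estimator and the SPIDER estimator used by Zhang et al. (2019) are averages of vectors that the workers can maintain locally. Store these vectors as $W$-bit fixed-point numbers, and apply Theorem 2 at each of $T$ iterations with error $\delta/T$. With probability $1-\delta$, the whole trajectory equals that of the method that transmits the vectors in full and breaks ties lexicographically. Every guarantee for that method therefore carries over, for convex and non-convex objectives, with no quantization term.

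**Remark 2.** The factor $d\log 2U$ is necessary in both theorems when $d\ge2$ and $2^W>2\sqrt U$. Take the product of $\lfloor d/2\rfloor$ copies of $\mathrm{conv}\{(i,i^2):i\in\mathbb Z,\ 0\le i\le\sqrt U\}$. In each factor, $(i,i^2)$ is the unique minimizer for the cost $(-2i,1)$. There are $2^{\Omega(d\log 2U)}$ possible answers, and one worker may hold the entire objective.

## 5 Conclusion

On integral polytopes, exact FW steps can be computed efficiently with the same communication as lossy steps, up to logarithmic factors. The result is asymptotic. We have not optimized the running time or the logarithms, and we claim no practical saving at 32-bit precision. It remains open whether the algorithm can be made deterministic, or can work with a constant number of LMO calls per query.

## Appendix A. Proof of Lemma 1

**(a)** Monotonicity is immediate. Translation invariance follows from $\mathbb EZ=0$, and the determinant formula from substituting $T^\top\Gamma$ for $\Gamma$. Block-diagonal choices of $\Gamma$ give $G(Q\times Q')\le G(Q)+G(Q')$.

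For $Q=[0,1]$ and $\Gamma=b$, the expectation in (2) equals $\mathbb E\log\frac{\sinh(bZ/2)}{bZ/2}$. This is nonnegative and grows linearly in $|b|$. Hence $|G([0,1])|=O(1)$, and the bound for the cube follows.

**(b)** The point $\ell e_n$ lies on the boundary of $Q-Q$. A supporting functional there gives a shear that maps $Q$ into the product of $\pi Q$ and an interval of length $\ell$. This proves the upper bound on $G(Q)$.

For the lower bound, put $\eta=1/(2n)$. Taking convex combinations with a longest chord shows that $Q$ contains
$$\{(y,\varphi(y)+z):y\in Y,\ 0\le z\le\eta\ell\},$$
where $Y$ is a translate of $(1-\eta)\pi Q$ and $\varphi$ is bounded and measurable. Given $\Gamma$, rotate $Z=(Z',Z_n)$ so that
$$\langle\Gamma Z,(y,x_n)\rangle=\langle\Gamma'Z',y\rangle+Z_n(\langle h,y\rangle+bx_n),\qquad|\det\Gamma|=|b\det\Gamma'|.$$
Then
$$\Lambda_Q(\Gamma Z)\ge\log\int_Ye^{\langle\Gamma'Z',y\rangle+Z_n(\langle h,y\rangle+b\varphi(y))}dy+\log\int_0^{\eta\ell}e^{bZ_nz}dz.$$
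The first term is convex in $Z_n$, so its expectation is at least $\mathbb E\Lambda_Y(\Gamma'Z')$. Thus $G(Q)\ge G(Y)+G([0,\eta\ell])$, and (a) finishes the proof.

**(c)** Project along one direction at a time and apply (b) to both bodies. Their longest chords differ by a factor of at most $\lambda$.

**(d)** If $Q$ contains $k$ disjoint translates $Q''+z_i$, then
$$\Lambda_Q(\theta)\ge\Lambda_{Q''}(\theta)+\log k+\frac1k\sum_i\langle\theta,z_i\rangle,$$
so $G(Q)\ge G(Q'')+\log k$.

Let $r=\dim Y\ge1$. By hypothesis, $(1-1/s)Q'+200(Q'\cap Y)\subseteq Q$. By comparison of volumes, $200(Q'\cap Y)$ contains at least $100^r$ points at mutual distance greater than 2 in the norm of $Q'$. Hence $\Delta(Q,Q')\ge r\log100-3\ge r$.

For the last claim, make the John ellipsoid of $Q'$ the unit ball. Let $Y$ be spanned by the semi-axes of the John ellipsoid of $Q$ that have length at least $200s\sqrt n$. Each body lies between its John ellipsoid and $\sqrt n$ times that ellipsoid, so both required inclusions hold. ∎

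## Appendix B. Proof of Lemma 2

We use three published inequalities. Matrix norms are operator norms unless marked $F$.

- Every isotropic log-concave $X$ in $\mathbb R^n$ satisfies $\operatorname{Var}f(X)\le C\log(2n)\,\mathbb E|\nabla f(X)|^2$ (Klartag, 2023).
- A smooth Lipschitz map $f$ into a finite-dimensional normed space satisfies $\mathbb E\|f(Z)-\mathbb Ef(Z)\|\le\frac\pi2\mathbb E\|\sum_iZ_i'\partial_if(Z)\|$, where $Z'$ is an independent copy of $Z$ (Pisier, 1986).
- Symmetric $n\times n$ matrices satisfy $\mathbb E\|\sum_iZ_i'M_i\|\le\sqrt{2\log(2n)}\,\|\sum_iM_i^2\|^{1/2}$ (Tropp, 2015).

**Derivatives of the covariance.** Let $X$ be isotropic and log-concave, $u$ a unit vector and $H$ symmetric. The first inequality gives
$$\mathbb E[\langle u,X\rangle X^\top HX]\le\operatorname{Var}(X^\top HX)^{1/2}\le\kappa\|H\|_F,\qquad\kappa=O(\sqrt{\log s}).$$
The third derivative of $\Lambda_Q$ is the third central moment of the tilted measure. Therefore
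$$\|\Sigma^{-1/2}(\partial_h\Sigma)\Sigma^{-1/2}\|_F\le\kappa\sqrt{h^\top\Sigma h}. \tag{4}$$
This deduction is known (Eldan, 2013; Laddha et al., 2020).

By (4), the function $\theta\mapsto\|\Sigma(\theta)\|^{-1/2}$ is $(\kappa/2)$-Lipschitz. By symmetry of third derivatives, every unit vector $u$ satisfies
$$\sum_i|(\partial_i\Sigma)u|^2=\|\partial_u\Sigma\|_F^2\le\kappa^2\|\Sigma\|^3.$$
The other two inequalities now give
$$\mathbb E\|\Sigma(Z)-\mathbb E\Sigma(Z)\|\le C\log s\cdot\mathbb E\|\Sigma(Z)\|^{3/2}. \tag{5}$$

**A family of positions.** Put the centroid of $Q$ at the origin and let $\Lambda=\Lambda_Q-\Lambda_Q(0)\ge0$. Let $h_Q$ be the support function. Integrating only over $(Q+x)/2$, where $x$ maximizes $\langle\theta,\cdot\rangle$, gives
$$\Lambda(\theta)\ge h_Q(\theta)/2-n\log2. \tag{6}$$

Replace $\sigma$ in (2) by $\tau\in(0,\sigma]$. The objective depends only on $\Gamma\Gamma^\top$. On positive definite matrices it is strictly convex, and it diverges at the boundary and, by (6), at infinity. It therefore has a unique positive definite minimizer $\Gamma_\tau$, which is continuous in $\tau$.

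Use coordinates in which $\Gamma_\tau=I$. Stationarity and Gaussian integration by parts give
$$\mathbb E\Sigma(Z)=\mathbb E[\nabla\Lambda(Z)Z^\top]=\tau^2I. \tag{7}$$
A variance is at most a quarter of the squared range, so $w_Q(a)\ge2\tau|a|$. Convexity and (7) give $\mathbb E\Lambda(Z)\le\tau^2n$. By (6), $\mathbb Eh_Q(Z)\le4n$. Since $h_Q(Z)\ge\langle x,Z\rangle_+$ for $x\in Q$, every such $x$ has $|x|\le11n$. This proves the width bounds, and also that $\|\Sigma\|\le(11n)^2$ everywhere.

**Continuity argument.** In these coordinates define the continuous function
$$\psi(\tau)=\mathbb E\|\Sigma(Z)/\tau^2-I\|.$$
Suppose that $\psi(\tau)\le1/2$. Then $\|\Sigma(Z)\|^{-1/2}\ge1/(\sqrt2\tau)$ with probability at least $1/2$. Gaussian concentration gives
$$\Pr[\|\Sigma(Z)\|>4\tau^2]\le e^{-0.08/(\kappa\tau)^2}.$$
If $c_0$ is small enough, then for every $\tau\le\sigma$ this yields
$$\mathbb E\|\Sigma(Z)\|^{3/2}\le8\tau^3+(11n)^3e^{-0.08/(\kappa\tau)^2}\le9\tau^3.$$
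By (5), $\psi(\tau)\le9C\tau\log s\le1/200$. So $\psi$ takes no value in $(1/200,1/2]$.

As $\tau\to0$, the bound $\mathbb E\Lambda(\Gamma_\tau Z)\le\tau^2n$ forces $\Gamma_\tau\to0$. In the original coordinates, (7) gives
$$\psi(\tau)=\mathbb E\|\bar\Sigma^{-1/2}\Sigma(\Gamma_\tau Z)\bar\Sigma^{-1/2}-I\|,\qquad\bar\Sigma=\mathbb E\Sigma(\Gamma_\tau Z).$$
This tends to zero by bounded convergence. Continuity now gives $\psi(\sigma)\le1/200$, and Markov's inequality completes the proof. ∎

## Appendix C. Proof of Lemma 3

Put $k=1+\Delta(Q,Q')$ and $b=R^4$. We first assume exact measurements and exactly balanced coordinates. The invariant is $|a-\hat a|\le\rho$. By Lemma 2, it holds initially and gives the required accuracy at termination. Every $\beta$ used is at most $50n^{3/2}R^3\le b$.

**The path of tilts.** Translate $Q$ so that $\min_Q\langle a,\cdot\rangle=0$. Define
$$F(\beta)=\Lambda_Q(Z-\beta a),\qquad\Sigma_\beta=\Sigma(Z-\beta a).$$
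Then $F'\le0$ and $F''(\beta)=a^\top\Sigma_\beta a$. Integration by parts gives
$$\mathcal I:=\int_0^b\beta F''(\beta)\,d\beta\le F(0)-F(b)\le\Lambda_Q(Z)-\Lambda_{Q'}(Z)+1.$$
Since $G(Q)=\mathbb E\Lambda_Q(Z)$ and $G(Q')\le\mathbb E\Lambda_{Q'}(Z)$, we obtain $\mathbb E\mathcal I\le k$.

For any smooth path of positive definite matrices (Bhatia, 2007, Chapter 6),
$$\|\log(\Sigma_0^{-1/2}\Sigma_\beta\Sigma_0^{-1/2})\|_F\le\int_0^\beta\|\Sigma_z^{-1/2}\dot\Sigma_z\Sigma_z^{-1/2}\|_F\,dz.$$
By (4), the right side is at most $\kappa\int_0^b\sqrt{F''}$. Using $F''\le1$ on $[0,1]$ and Cauchy–Schwarz on $[1,b]$, this is at most $\kappa(1+\sqrt{\mathcal I\log b})$.

With probability at least $0.98$, both $\Sigma_0\succeq\sigma^2I/2$ and $\mathcal I\le100k$. In that event, for every $\beta\le b$,
$$\Sigma_\beta\text{ has at most }O(k\log^2s)\text{ eigenvalues below }\sigma^2/6. \tag{8}$$
For $\beta$ drawn as in a trial, independently of $Z$, we have $\mathbb EF''(\beta)\le k\rho^2/m$. With probability at least $0.99$, therefore,
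$$a^\top\Sigma_\beta a\le100k\rho^2/m. \tag{9}$$

**The law of the sketch.** Put $e=a-\hat a$. If $e=0$, then $\theta$ has exactly the law of $Z-\beta a$. Otherwise write $y=|e|\xi$, where $\xi$ is standard Gaussian. Given $\beta$ and $y$, the vector $\theta+\beta a$ is Gaussian with
$$\text{mean }\ \beta(1-|\xi|^2/m')\,e,\qquad\text{covariance }\ I-\alpha^2ee^\top/|e|^2.$$
The expected squared norm of this mean is at most $8/C$, and $\mathbb E\alpha^2\le4/C$. The deviation from a standard Gaussian is confined to one direction. For large $C$, the pair $(\beta,\theta)$ is therefore within total variation $0.01$ of $(\beta,Z-\beta a)$, counting rejection as a discrepancy.

**One trial.** Let $m\ge m_*$, where $m_*=C'k\log^2s$ and $C'$ is large. By (8), the $(m+1)$-st smallest eigenvalue of the estimated covariance is at least $\sigma^2/12$. By (9),
$$|a-a'|^2\le\frac{2400\,k\rho^2}{\sigma^2m}\le\frac{\rho^2}{100}.$$
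This happens with probability at least $1/2$.

By chi-squared concentration, except with probability $s^{-C''}$, the final test accepts errors at most $\rho/8$ and rejects errors above $\rho/2$. Here $C''$ can be any constant. A union bound shows that the invariant is preserved and that each halving ends with $m\le2m_*$. Each halving takes $O(k\log^3s)$ measurements. There are $O(\log s)$ halvings, and a measurement takes $O(\log s)$ queries.

**Computation and tolerances.** Given a membership oracle and a rounding ellipsoid, a tilted measure can be sampled to inverse-polynomial total variation in polynomial time (Lovász and Vempala, 2006). Polynomially many samples estimate its covariance within a factor of 2.

After rounding $Q$, Lemma 2 places the eigenvalues of $\Gamma_\sigma$ between $1/\mathrm{poly}(s)$ and $\mathrm{poly}(s)$. On this set, the objective in (2) is $1/\mathrm{poly}(s)$-strongly convex. A stochastic gradient is the symmetric part of $XZ^\top-\sigma^2\Gamma^{-1}$, where $X$ is sampled with tilt $\Gamma Z$. Projected stochastic gradient descent over $\Gamma$ thus reaches relative accuracy $s^{-3}$ in polynomial time, with failure probability $s^{-4}$.

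This error changes lengths by less than one percent and the Gaussian law by less than $0.01$ in total variation. Errors of $R^{-10}$ in the measurements change $a'$ by much less than $\rho$. By (4), they also change $\Sigma(\theta)$ by less than one percent, outside a negligible Gaussian tail event. Increasing $C'$ absorbs these effects. ∎

## Appendix D. Bounding the Total Decrease of $G$

For the analysis, translate the optimal vertex to the origin, so that $\gamma(x)=\langle c,x\rangle$. Let $H(T)$ be the convex hull of the vertices with gap at most $T$, and let $E_j=\operatorname{span}H(t_j)$. For $t\le T$,
$$K(t)\subseteq\big(K(t)\cap H(T)\big)+(t/T)K(T). \tag{10}$$
To see this, write a point of $K(t)$ as a convex combination of vertices. Those with gap above $T$ have total weight at most $t/T$, and they contribute at most $t$ to the gap. Their contribution therefore lies in $(t/T)K(T)$. The rest lies in $K(t)\cap H(T)$.

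Put $\tilde K_j=K_j-K_j$. Computing within $E_{j-6}$, define
$$p_j=\Delta(K_{j-6}\cap E_{j-6},\,K_{j+6}\cap E_{j-6}),\qquad q_j=\Delta(\tilde K_{j-6}\cap E_{j-6},\,\tilde K_{j+6}\cap E_{j-6}).$$

**Lemma 4.** $\sum_{j=0}^{J}(p_j+q_j)=O(d\log(Us))$.

*Proof.* We normalize by the lattice so that the potential can be compared across dimensions, an idea also used by Jiang (2021). In a subspace $E$ spanned by integer vectors, evaluate $G$ in a basis of $\mathbb Z^d\cap E$. By Lemma 1(a), the choice of basis does not matter.

Let $E=E'\oplus\mathbb Rv$ be two such subspaces, with $v$ integral. Suppose that a convex body $A\subset E$ contains $0$ and $hv$, and that $A\cap E'$ is full-dimensional in $E'$. Apply Lemma 1(b) to $\mathrm{conv}(A\cap E',hv)$, projecting along $v$. The lattice $(\mathbb Z^d\cap E')\oplus\mathbb Zv$ has index at least one in $\mathbb Z^d\cap E$, so
$$G(A)\ge G(A\cap E')+(1+\sigma^2)\log h-O(\log s). \tag{11}$$

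Pass from $E_{i+12}$ to $E_i$ by adding vertices $v$ of gap at most $t_i$, one at a time. Each has $R^{-12}v\in K_{i+12}$. Thus (11) gives
$$p_{i+6}\le G(K_i\cap E_i)-G(K_{i+12}\cap E_{i+12})+O(\log s)(\dim E_i-\dim E_{i+12}).$$
Sum over each residue class modulo 12, starting at an index $i\le0$. The first potential is $G(P)\le O(d\log2U)$. The last is at least $-O(d\log s)$, by (11) with $h=1$, starting from $\{0\}$. This bounds $\sum p_j$. The same argument applies to $\tilde K_i\supseteq K_i$ and bounds $\sum q_j$. ∎

## Appendix E. Proof of Theorem 1

**Step 1: correctness.** We prove by induction that all records are valid and that, at the start of stage $j$,
$$RD_j\subseteq\mathcal E. \tag{12}$$
This holds initially, because $|\langle c,u\rangle|\le R^{-2}$ on $D_0$.

There are $O(s^3)$ records. The vector of values $\langle c-\hat c,u\rangle$ over the records is an orthogonal projection of the vector of record errors. Hence
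$$|\langle c-\hat c,u\rangle|\prec1\qquad(u\in\mathcal E). \tag{13}$$
By (3), (12) and (13), every $x\in P$ satisfies $|\langle c-\hat c,x\rangle|\le\max(\gamma(x),t_j)/4$. So for $t\ge t_j$, the cap of $\hat c$ at height $t$ lies between $K(t/2)$ and $K(2t)$. This justifies line 1. At $j=J$, it shows that the output has gap at most $1/2$, and is therefore optimal.

After line 2 we have $R^5\mathcal A'\subseteq2\mathcal E$, so
$$R^5D_{j-5}\prec\mathcal E. \tag{14}$$
If the test in line 3 passes, then $RD_{j+1}\subseteq R^2D_j\subseteq\mathcal E$, as required.

Otherwise, the choice of $N$ gives
$$D_{j-5}\subseteq N+\varepsilon D_j,\qquad N\cap D_j\prec D_{j-5}. \tag{15}$$
Since $\hat c$ vanishes on $\ker\pi\subseteq N$, relations (13)–(15) imply
$$|\langle c,u-\pi u\rangle|\prec R^{-5}\qquad(u\in D_j). \tag{16}$$
In particular $w_Q(c|_L)\le3t_j$, so Lemma 3 applies. Because $Q-Q\supseteq(t_j/2)\pi\mathcal A$, the records in line 4 have error at most $6R^{-1/2}$.

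The ellipsoid $\mathcal E$ now contains $R^{5/2}(\mathcal A\cap L)$. By (14) and (15), it also contains $R^{5/2}(\mathcal A\cap\ker\pi)$. It therefore contains $R^2D_j$, which proves (12) for the next stage.

In line 6, condition on all coefficients except the one at which $|\langle c,v-v_1\rangle|$ is largest. This shows that the records are valid except with probability $1/(100s)$. Over all stages, the total failure probability is below $0.1$.

**Step 2: measurements in line 2.** Apply Lemma 1(d) to the pair defining $q_i$, and divide by $t_{i-5}$. This gives a subspace $Y_i$ with $\dim Y_i\le q_i$ and
$$D_{i-5}\cap E_{i-6}\prec R^{-5}D_i+R(D_i\cap Y_i).$$
By (10), $D_{i-5}\subseteq(D_{i-5}\cap E_{i-6})+D_{i-6}$. Iterating, and using $E_{-6}=\mathbb R^d$, we obtain
$$R^6D_{j-5}\prec RD_j+\sum_{i=0}^jR^7(D_i\cap Y_i). \tag{17}$$

Let $X_i$ be the positive semidefinite matrix whose square root maps the unit ball onto the John ellipsoid of $R^7(D_i\cap Y_i)$. During stage $j$, put $X=\sum_{i\le j}X_i$ and
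$$\Psi=\log\det(B+X)-\log\det B\ge0.$$
Before the first stage, $\Psi=0$. By (12), introducing $X_j$ raises $\Psi$ by $O(q_j\log s)$. Adding records never raises it, since $\Psi=\log\det(I+X^{1/2}B^{-1}X^{1/2})$.

Suppose that line 2 measures $r$ semi-axes. Then $\log\det B$ rises by at least $r\log5$. By (12) and (17), the added matrix is at most $B+X$ in the semidefinite order. It has rank $r$, so $\log\det(B+X)$ rises by at most $r\log2$. Hence line 2 makes $O(\log s\sum_jq_j)$ measurements in total. Each takes $O(\log s)$ queries, because $|\langle c,u\rangle|\le1$ on every $D(t)$.

**Step 3: the cost of line 4.** Write $t=t_j$ and $E=E_{j-6}$. We have $Q\subseteq\pi K(2t)$. By (16), the cap $Q'$ in Lemma 3 contains $\pi K_{j+6}$.

Let a bar denote the image modulo $N$. The kernel of $\pi$ has codimension at most one in $N$, so Lemma 1(c) gives
$$\Delta(Q,Q')\le\Delta\big(\overline{K(2t)},\,\overline{K_{j+6}}\big)+O(\log s). \tag{18}$$

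Put $A=\overline{K(2t)}$ and $V=K(2t)\cap E$. By (10) with $T=t_{j-5}$, and by (15),
$$A\subseteq\bar V+2\varepsilon(A-A).$$
The centroid $z$ of $A$ satisfies $A-A\subseteq(d+1)(A-z)$. Comparing support functions shows that $\bar V$ contains a translate of $(1-2\varepsilon(d+1))A$. Therefore $E+N=\mathbb R^d$ and $G(A)\le G(\bar V)+O(1)$.

The map $E\to\mathbb R^d/N$ is thus surjective, with kernel $E\cap N$. By (15),
$$\tilde K_{j+6}\cap E\cap N\prec R^{-5}(\tilde K_{j-6}\cap E).$$
Lemma 1(d) then yields
$$\dim(E\cap N)\le q_j. \tag{19}$$
Apply Lemma 1(c) to the pair $(V,\,K_{j+6}\cap E)$, whose difference of potentials is at most $p_j$. Together with (18), this gives
$$\Delta(Q,Q')\le p_j+O((1+q_j)\log s). \tag{20}$$

**Step 4: the number of active stages.** Call stage $j$ *quiet* if $q_j<1$. At a quiet stage, no vertex $v$ has gap in $(t_{j+5},t_{j-6}]$. Otherwise
$$R(\tilde K_{j+6}\cap\mathbb Rv)\subseteq[-v,v]\subseteq\tilde K_{j-6}\cap E_{j-6},$$
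and Lemma 1(d) would give $q_j\ge1$.

Consider a maximal run $j_1,\dots,j_2$ of quiet stages. The hull $H(T)$ is a single polytope $H$ for all $T\in[t_{j_2+5},t_{j_1-6}]$. We show that the run has at most one active stage.

Let $j$ be its first active stage. The set $S$ consists of exactly those vertices used in line 5 that lie in $H$. In each decomposition, the other vertices have total weight at most $2R^{-5}$, so $S$ is nonempty. Move their weight to $v_1$. As in the proof of (10), this shows that $x_i\in\mathrm{conv}\,S+2t_jD_{j-5}$. Hence
$$t_jD_j\subseteq\lambda\big(\mathrm{conv}(S-S)+t_jD_{j-5}\big),$$
where $\lambda=s^{O(1)}$ does not depend on $\varepsilon$.

Choose $C_1$ so that $\lambda\varepsilon\le1/2$. Apply (15) and compare support functions modulo $N$, to get
$$t_jD_j\subseteq2\lambda\,\mathrm{conv}(S-S)+N.$$
Both $H-H\subseteq t_jD_j$ and $S-S$ lie in $E_{j-6}$, which meets $N$ only at zero by (19). Therefore $H-H\prec\mathrm{conv}(S-S)$.

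All gaps in $S$ are at most $t_{j_2+5}$, so $\omega\prec t_{j_2+5}$. After line 6, then,
$$(H-H)/t_{j_2+5}\prec\mathcal E.$$
At any later stage $i$ of the run, (10) gives $D_i\subseteq(H-H)/t_i+D_{i-5}$. With (14), this yields $R^5D_i\prec\mathcal E$, so the test in line 3 passes.

At most $\sum_jq_j$ stages are not quiet. Consequently at most $1+2\sum_jq_j$ stages are active.

**Step 5: totals.** Line 6 uses $O(\log s)$ queries. Steps 2–4 and Lemmas 3 and 4 bound the total number of queries by
$$O(\log^6s)\Big(1+\sum_j(p_j+q_j)\Big)=O\big(d\log(Us)\log^6s\big).$$
We stop any run that exceeds its query or time budget.

For a rational polytope of known vertex encoding length, optimization and separation are equivalent in polynomial time. Either oracle also yields the affine hull, Carathéodory decompositions and an ellipsoid approximating the polytope within a factor $O(d^{3/2})$ (Grötschel et al., 1988). These results apply to $P$, its caps and their linear images. They implement lines 1 and 5 and supply the input of Lemma 3.

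Finally, $|c|$ and all condition numbers are at most $2^{\mathrm{poly}(s)}$. We may therefore round queries, records and coordinate changes to $\mathrm{poly}(s)$ digits, taking measurements with half the stated tolerance. The analysis uses $N$ only through (15), which holds for the rounded subspace after a constant-factor change in $\varepsilon$. The running time is polynomial. ∎

## Appendix F. Proof of Theorem 2

Every party runs Algorithm 2 with the shared random bits, replacing $W$ by $W+\lceil\log_2M\rceil$. Only the queries require communication. After denominators are cleared, a query asks for the sign of $\sum_mz_m$, where worker $m$ knows the integer $z_m$, and $|z_m|<2^b$ with $b=\mathrm{poly}(s,\log M)$. We use a fingerprinting argument in the style of Nisan (1993) and Viola (2015).

Let $S_i=\sum_m\lfloor z_m/2^i\rfloor$. Then
$$S_i\le S_0/2^i<S_i+M,\qquad0\le S_{i-1}-2S_i\le M,\qquad|S_b|\le M.$$
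A *test* at $i$ returns $S_i$ if $|S_i|\le3M$, and otherwise reports that $|S_i|>3M$.

If $|S_0|\le M$, one test answers the query. Otherwise, binary search with $O(\log b)$ tests finds $i$ with $|S_i|\le M<|S_{i-1}|$. Then $|S_{i-1}|\le3M$, so its value is known, and it has the same sign as $S_0$.

To perform a test, the workers send their summands modulo a shared random prime larger than $6M$, and the master broadcasts the outcome. An error requires the prime to divide a nonzero number $S_i-z$ with $|z|\le3M$. Only $O(M(b+\log M))$ primes do so. Drawing from the first $\mathrm{poly}(s,M)$ eligible primes makes all tests in a run correct with probability at least $0.99$. Each test costs $O(\log(sM))$ bits per worker.

One run therefore succeeds with probability at least $0.89$ and uses $d\log(2U)\,\mathrm{polylog}(sM)$ bits per worker. The required vertex is unique, so the majority output of $O(\log(2/\delta))$ independent runs is correct with probability at least $1-\delta$. ∎
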